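\documentclass[a4paper,11pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[a4paper,margin=2.5cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\MM}{\mathcal{M}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\prox}{Prox}
\DeclareMathOperator{\gap}{gap}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{The Proximal Alternating Minimization Algorithm for convex optimization problems without saddle points}
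\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} Tseng's Alternating Minimization Algorithm (AMA) finds the strongly convex block $x^*$ of a two-block convex problem whenever there is no duality gap, even if no Lagrange multiplier exists. We ask whether Proximal AMA keeps this property. In finite dimensional spaces we prove that it does, and neither the primal nor the dual problem needs to have a solution. In Hilbert spaces it does not. If $\omega(\lambda)$ denotes the infimum of the primal-dual gap plus $\frac{1}{2\lambda}$ times the squared distance to the starting point, then the worst-case order of $\|x^k-x^*\|$ is $\int_{\sqrt k}^{k}\sqrt{\omega(\lambda)}\,\frac{d\lambda}{\lambda}$. Consequently, $\omega(\lambda)=o(1/\log^2\lambda)$ guarantees strong convergence, while $\omega(\lambda)=O(1/\log^2\lambda)$ does not. The absence of a duality gap alone yields $\|x^k\|=o(\log k)$, and this growth bound is optimal. The loss disappears if the operator acting on the second block is bounded below.\vspace{1ex}

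\noindent\textbf{Key Words.} Proximal AMA, constraint qualification, duality gap, last iterate, averaged operators, convex optimization\vspace{1ex}

\noindent\textbf{AMS subject classification.} 47H05, 47H09, 65K05, 90C25, 90C46

\section{Introduction and preliminaries}\label{sec1}

The Proximal Alternating Minimization Algorithm (Proximal AMA) of Bitterlich, Bo\c{t}, Csetnek and Wanka (see \cite{bbcw}) addresses the problem
\begin{equation}\label{primal}
\inf_{x\in\HH,\,z\in\GG}F(x,z):=f(x)+h_1(x)+g(z)+h_2(z)\qquad\text{s.t. }Ax+Bz=b.
\end{equation}
Here $\HH,\GG,\KK$ are real Hilbert spaces, $A:\HH\to\KK$ and $B:\GG\to\KK$ are linear and continuous, $A\neq0$ and $b\in\KK$. The functions $f$ and $g$ are proper, convex and lower semicontinuous, and $f$ is $\gamma$-strongly convex with $\gamma>0$. For $i=1,2$, the function $h_i$ is convex and has an $L_i$-Lipschitz continuous gradient, $L_i\geq0$. The Lagrangian and the dual function are
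\[
L(x,z,p)=F(x,z)+\langle p,b-Ax-Bz\rangle,\qquad\Psi(p)=\inf_{x,z}L(x,z,p).
\]
We consider the method with a constant stepsize and constant metrics, as in the experiments of \cite{bbcw}.

\begin{algorithm}[Proximal AMA]\label{alg}
Let $c>0$ and let $M_1,M_2$ be positive semidefinite operators on $\HH$ and $\GG$. Starting from $w^0=(x^0,z^0,p^0)$, compute $w^{k+1}=(x^{k+1},z^{k+1},p^{k+1})$ for $k\geq0$ by
\begin{align*}
x^{k+1}&=\argmin_{x}\Big\{f(x)+\langle\nabla h_1(x^k)-A^*p^k,x\rangle+\tfrac12\|x-x^k\|^2_{M_1}\Big\},\\
z^{k+1}&=\argmin_{z}\Big\{g(z)+\langle\nabla h_2(z^k)-B^*p^k,z\rangle+\tfrac c2\|Ax^{k+1}+Bz-b\|^2+\tfrac12\|z-z^k\|^2_{M_2}\Big\},\\
p^{k+1}&=p^k+c(b-Ax^{k+1}-Bz^{k+1}).
\end{align*}
\end{algorithm}

The known convergence result, specialized to constant parameters, is the following (see \cite[Theorem 8]{bbcw} and its proof).

\begin{theorem}\label{known}
Let $0<c<2\gamma/\|A\|^2$, let $M_i\succcurlyeq\frac{L_i}{2}\Id$ for $i=1,2$, and let one of the following conditions hold:
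\begin{enumerate}
\item[(i)] $M_2-\frac{L_2}{2}\Id\succcurlyeq\alpha\Id$ for some $\alpha>0$;
\item[(ii)] $B^*B\succcurlyeq\beta\Id$ for some $\beta>0$.
\end{enumerate}
If $L$ has a saddle point, then $(w^k)_{k\geq0}$ converges weakly to a saddle point and $(x^k)_{k\geq0}$ converges strongly.
\end{theorem}

To secure a saddle point one usually assumes that \eqref{primal} is solvable and that a constraint qualification holds. Tseng's AMA (see \cite{tseng}), which corresponds to $h_i=0$ and $M_i=0$, needs neither. Suppose only that \eqref{primal} and its dual have the same finite value $v$. By strong convexity, the first components of all minimizing sequences have a common limit $x^*$. The recursion of AMA for $(x^k,p^k)$ is the proximal gradient method for the dual problem, and in this form it makes sense even if the $z$-subproblem has no solution. For $c\leq\gamma/\|A\|^2$ the arguments of \cite{bt09,bt14} give
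\begin{equation}\label{ama}
\frac\gamma2\|x^{k+1}-x^*\|^2\leq v-\Psi(p^k)\leq\inf_{p\in\KK}\Big\{v-\Psi(p)+\frac{\|p-p^0\|^2}{2ck}\Big\}\to0\quad(k\to+\infty).
\end{equation}
The operator $M_2$ is introduced only to make the $z$-subproblem tractable, but with it the method is no longer a dual ascent method. This raises the question whether Proximal AMA still finds $x^*$ when there is no saddle point.

In this paper we answer this question. The answer is yes in finite dimensional spaces (Theorem \ref{finite}) and under condition (ii) (Theorem \ref{main}). Under condition (i), the one relevant for the linearized $z$-update with a general $B$, it is no: $(x^k)_{k\geq0}$ can be unbounded although \eqref{primal} has a unique solution and no duality gap. More precisely, we determine the worst-case order of $\|x^k-x^*\|$ in terms of the distance one has to travel to find an approximate saddle point (Theorems \ref{main} and \ref{lower}). This leads to a sharp logarithmic condition which replaces the existence of saddle points (Corollary \ref{cor}).

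The closest work known to us is by Ryu, Liu and Yin \cite{rly}. They study Douglas--Rachford splitting and ADMM in finite dimensional spaces when the optimal values coincide but need not be attained, and identify the limit of the running means and the limit inferior of the objective values. Malitsky \cite{mal} treats averaged primal-dual iterates for linearly constrained problems without multipliers, and \cite{bbw} treats FISTA without minimizers. On the other hand, the analysis of Pong's proximal variant of AMA \cite{pong} and the last-iterate estimates in \cite{dy,gmp,lh} rely on the existence of solutions.

Several of our tools have antecedents. Inequality \eqref{product} is a two-point form of an estimate of Davis and Yin \cite[Theorem 2.1]{dy}. The function $\omega$ below is a $K$-functional, and comparing an orbit with orbits started at resolvents is an idea from nonlinear interpolation theory (see \cite{dbrezis,tartar}). The profile in our examples is the usual witness for the failure of a limiting Sobolev embedding, and the resulting logarithm is akin to the one in \cite{bg}. The trace bound for the rank of a Gram matrix is standard (see \cite{alon}).

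We close this section with some notation, referring to \cite{bc} for the facts on convex functions and monotone operators that we use. Positive semidefinite operators are understood to be linear, continuous and self-adjoint, and $\succcurlyeq$ is the Loewner ordering. We write $\langle x,y\rangle_M=\langle x,My\rangle$ and $\|x\|_M^2=\langle x,x\rangle_M$. The space $\WW=\HH\times\GG\times\KK$ carries the product inner product, and an element of $\WW$ passes its indices and accents to its components, as in $\hat w=(\hat x,\hat z,\hat p)$. The operator
\[
\MM(x,z,p)=\big(\partial f(x)+\nabla h_1(x)-A^*p\big)\times\big(\partial g(z)+\nabla h_2(z)-B^*p\big)\times\{Ax+Bz-b\}
\]
is the sum of a convex subdifferential and a continuous affine operator with skew linear part, hence it is maximally monotone. The letter $C$ denotes positive constants, possibly different at each occurrence, which depend only on $\gamma$, $c$, $L_1$, $L_2$, the norms of $A,B,M_1,M_2$, and $\alpha$ or $\beta$. In particular, they do not depend on the dimension or on $w^0$.

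\section{Proximal AMA without saddle points}\label{sec2}

Throughout this section we work in the following setting.

\begin{problem}\label{prob}
Assume that the optimal value $v$ of \eqref{primal} is finite and equal to $\sup\Psi$. Neither value has to be attained. Let $c,M_1,M_2$ fulfil the conditions of Theorem \ref{known}, including (i) or (ii), and let $(w^k)_{k\geq0}$ be generated by Algorithm \ref{alg}. Determine the behaviour of $(x^k)_{k\geq0}$.
\end{problem}

For feasible pairs $(x,z)$ and $(x',z')$, strong convexity applied at their midpoint gives $\frac\gamma4\|x-x'\|^2\leq F(x,z)+F(x',z')-2v$. Thus the first components of all minimizing sequences converge to the same $x^*\in\HH$, and
\begin{equation}\label{growth}
\frac\gamma4\|x-x^*\|^2\leq F(x,z)-v\quad\text{whenever }Ax+Bz=b.
\end{equation}
If \eqref{primal} has an optimal solution, then $x^*$ is its first component.

Set $\gap(w)=F(x,z)-\Psi(p)\geq0$ if $Ax+Bz=b$, and $\gap(w)=+\infty$ otherwise. For $\lambda>0$ and $k\geq1$ define
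\[
\omega(\lambda)=\inf_{w\in\WW}\Big\{\gap(w)+\frac{\|w-w^0\|^2}{2\lambda}\Big\},\qquad I_\omega(k)=\int_{\sqrt k}^{k}\sqrt{\omega(\lambda)}\,\frac{d\lambda}{\lambda}.
\]

\begin{remark}
The function $\omega$ is finite and nonincreasing, and $\lambda\omega(\lambda)$ is nondecreasing. The absence of a duality gap means exactly that $\omega(\lambda)\to0$ as $\lambda\to+\infty$. A saddle point gives $\omega(\lambda)=O(1/\lambda)$. By \eqref{ama}, the error of AMA is $O(\sqrt{\omega(k)})$.
\end{remark}

\begin{remark}\label{feasible}
Under (ii), the assumption on the optimal values holds as soon as $F$ is finite at one feasible point. Indeed, $F(x,z)+\frac n2\|Ax+Bz-b\|^2$ is then strongly convex for $n\geq1$. Its minimizers $(x_n,z_n)$ are bounded and $Ax_n+Bz_n\to b$. With $p_n=n(b-Ax_n-Bz_n)$ we have $\Psi(p_n)=L(x_n,z_n,p_n)\geq F(x_n,z_n)$. Passing to a weak cluster point yields $v\leq\sup\Psi$, and weak duality gives equality.
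\end{remark}

Under (i) or (ii) both subproblems of Algorithm \ref{alg} are strongly convex. Hence $w^{k+1}=Tw^k$ for a mapping $T:\WW\to\WW$, and we set $R=\Id-T$. Part (a) of the next lemma refines the Fej\'er-type estimate of \cite{bbcw} and applies it to two arbitrary points.

\begin{lemma}\label{metric}
Let $\mu=2\gamma-c\|A\|^2$ and $V(x,z,p)=\big(M_1x+\frac\mu2x,\ M_2z+\frac c2B^*Bz,\ \frac1cp\big)$. Then $C^{-1}\|\cdot\|\leq\|\cdot\|_V\leq C\|\cdot\|$, and the following statements hold for all $w,w'\in\WW$.
\begin{enumerate}
\item[(a)] We have
\begin{equation}\label{averaged}
\|Rw-Rw'\|_V^2+\|x-x'\|^2+\|B(z-z')\|^2\leq C\big(\|w-w'\|_V^2-\|Tw-Tw'\|_V^2\big).
\end{equation}
In particular, $T$ is nonexpansive with respect to $\|\cdot\|_V$, and
\begin{equation}\label{product}
\|x-x'\|^2\leq C\|w-w'\|_V\big(\|Rw\|_V+\|Rw'\|_V\big).
\end{equation}
\item[(b)] If $a\in\MM(w)$, then $\|Rw\|_V\leq C\|a\|$. Moreover, there is $a^+\in\MM(Tw)$ with $\|a^+\|\leq C\|Rw\|_V$.
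\end{enumerate}
\end{lemma}

\begin{proof}
Each of (i) and (ii) implies
\begin{equation}\label{pos}
M_2-\tfrac{L_2}{2}\Id+B^*B\succcurlyeq C^{-1}\Id,
\end{equation}
which gives the equivalence of the norms. The point $w^+=Tw$ satisfies $p^+=p+c(b-Ax^+-Bz^+)$ and
\begin{equation}\label{oc}
A^*p-\nabla h_1(x)+M_1(x-x^+)\in\partial f(x^+),\quad B^*p^+-\nabla h_2(z)+M_2(z-z^+)\in\partial g(z^+).
\end{equation}

(a) Write $(\xi,\zeta,\pi)=w-w'$ and $(\xi^+,\zeta^+,\pi^+)=Tw-Tw'$. The Baillon--Haddad theorem and Young's inequality give $-\langle\nabla h_1(x)-\nabla h_1(x'),\xi^+\rangle\leq\frac{L_1}{4}\|\xi-\xi^+\|^2$, and likewise for $h_2$. Therefore \eqref{oc}, the strong monotonicity of $\partial f$ and the monotonicity of $\partial g$ yield
\begin{align*}
\gamma\|\xi^+\|^2&\leq\langle\pi,A\xi^+\rangle+\langle\xi-\xi^+,\xi^+\rangle_{M_1}+\tfrac{L_1}{4}\|\xi-\xi^+\|^2,\\
0&\leq\langle\pi^+,B\zeta^+\rangle+\langle\zeta-\zeta^+,\zeta^+\rangle_{M_2}+\tfrac{L_2}{4}\|\zeta-\zeta^+\|^2.
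\end{align*}
Taking squared norms in $\pi-cA\xi^+=\pi^++cB\zeta^+$, we find
\[
2\langle\pi,A\xi^+\rangle+2\langle\pi^+,B\zeta^+\rangle=\tfrac1c\big(\|\pi\|^2-\|\pi^+\|^2\big)+c\|A\xi^+\|^2-c\|B\zeta^+\|^2.
\]
We add twice the two inequalities, insert this identity and use $M_1\succcurlyeq\frac{L_1}{2}\Id$. This gives
\begin{align*}
\|w-w'\|_V^2-\|Tw-Tw'\|_V^2\geq{}&\tfrac\mu2\big(\|\xi\|^2+\|\xi^+\|^2\big)+\tfrac c2\big(\|B\zeta\|^2+\|B\zeta^+\|^2\big)\\
&+\|\zeta-\zeta^+\|^2_{M_2-\frac{L_2}{2}\Id}.
\end{align*}
Up to a constant, the right-hand side dominates $\|\xi-\xi^+\|^2$, $\|\pi-\pi^+\|^2=c^2\|A\xi^++B\zeta^+\|^2$ and, by \eqref{pos}, $\|\zeta-\zeta^+\|^2$. This proves \eqref{averaged}. The left-hand side is at most $2\|w-w'\|_V\|Rw-Rw'\|_V$, which proves \eqref{product}.

(b) Let $a=(a_1,a_2,a_3)\in\MM(w)$. Comparing $a_1+A^*p-\nabla h_1(x)\in\partial f(x)$ with \eqref{oc}, we get $\gamma\|x^+-x\|\leq\|a_1\|$. Further,
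\[
p^+-p=-c\big(a_3+A(x^+-x)+B(z^+-z)\big),
\]
so the same comparison for $\partial g$ gives
\[
\|z^+-z\|^2_{M_2+cB^*B}\leq\big\|a_2+cB^*\big(a_3+A(x^+-x)\big)\big\|\,\|z^+-z\|.
\]
The first claim follows from \eqref{pos}. For the second one, \eqref{oc} shows that we can take
\begin{align*}
a_1^+&=A^*(p-p^+)+\nabla h_1(x^+)-\nabla h_1(x)+M_1(x-x^+),\\
a_2^+&=\nabla h_2(z^+)-\nabla h_2(z)+M_2(z-z^+),\qquad a_3^+=\tfrac1c(p-p^+).\qedhere
\end{align*}
\end{proof}

Since $T$ may have no fixed point, we compare $(w^k)_{k\geq0}$ with a family of slowly moving orbits. For $\lambda>0$ and integers $t\geq0$ let
\[
w_\lambda^0=(\Id+\lambda\MM)^{-1}(w^0),\qquad w_\lambda^t=T^tw_\lambda^0.
\]

\begin{lemma}\label{orbits}
For all $\lambda>0$, $t\geq0$ and $k\geq1$ we have
\begin{gather}
\|w^t-w_\lambda^t\|_V\leq C\sqrt{\lambda\omega(\lambda)},\qquad\|Rw_\lambda^t\|_V\leq C\sqrt{\omega(\lambda)/\lambda},\label{o1}\\
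\|x_\lambda^t-x^*\|\leq C\sqrt{\omega(\lambda)}\quad\text{if }t\leq\lambda,\label{o2}\\
\|Rw^k\|_V\leq\|Rw^{k-1}\|_V\leq C\Big(\sqrt{\lambda\omega(\lambda)/k}+\sqrt{\omega(\lambda)/\lambda}\Big).\label{o3}
\end{gather}
\end{lemma}

\begin{proof}
Let $a\in\MM(w)$ and $\gap(\hat w)<+\infty$. We have $\Psi(\hat p)\leq L(x,z,\hat p)$ and $L(\hat x,\hat z,p)=F(\hat x,\hat z)$. Since $(a_1,a_2)$ is a subgradient of $L(\cdot,\cdot,p)$ at $(x,z)$, it follows that
\begin{equation}\label{sandwich}
\Psi(\hat p)+\langle a_3,\hat p-p\rangle\leq L(w)\leq F(\hat x,\hat z)-\langle a_1,\hat x-x\rangle-\langle a_2,\hat z-z\rangle-\tfrac\gamma2\|\hat x-x\|^2.
\end{equation}
For $w=w_\lambda^0$ and $a=(w^0-w_\lambda^0)/\lambda$ this implies
\[
\frac\gamma2\|\hat x-x_\lambda^0\|^2+\frac{\|w^0-w_\lambda^0\|^2}{2\lambda}\leq\gap(\hat w)+\frac{\|\hat w-w^0\|^2}{2\lambda}.
\]
In addition, $\frac\gamma4\|\hat x-x^*\|^2\leq\gap(\hat w)$ by \eqref{growth}. Taking the infimum over $\hat w$ and using Lemma \ref{metric}(b), we obtain \eqref{o1} and \eqref{o2} for $t=0$.

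As $T$ is nonexpansive, the distance between two orbits and the residual $\|R\cdot\|_V$ along an orbit are nonincreasing. Hence \eqref{o1} holds for all $t$. For $t\leq\lambda$ we deduce $\|w_\lambda^t-w_\lambda^0\|_V\leq C\sqrt{\lambda\omega(\lambda)}$, so \eqref{product} gives $\|x_\lambda^t-x_\lambda^0\|^2\leq C\omega(\lambda)$, and \eqref{o2} follows.

Finally, summing \eqref{averaged} yields
\begin{equation}\label{summed}
\sum_{t\geq0}\big(\|Rw^t-Rw_\lambda^t\|_V^2+\|x^t-x_\lambda^t\|^2\big)\leq C\lambda\omega(\lambda).
\end{equation}
Thus $\|Rw^t-Rw_\lambda^t\|_V^2\leq C\lambda\omega(\lambda)/k$ for some $t\leq k-1$. Together with \eqref{o1} and the monotonicity of the residuals, this proves \eqref{o3}.
\end{proof}

If $\omega$ has a zero, then it vanishes identically and Lemma \ref{orbits} gives $x^k=x^*$ for all $k$. In the next two proofs we may therefore assume $\omega>0$.

\begin{theorem}\label{main}
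In the setting of Problem \ref{prob} the following statements are true.
\begin{enumerate}
\item[(a)] $\frac1k\sum_{t=0}^{k-1}\|x^t-x^*\|^2\leq C\omega(k)$ for all $k\geq1$.
\item[(b)] $\|x^k-x^*\|\leq C\,I_\omega(k)$ for all $k\geq16$.
\item[(c)] Under (ii), problem \eqref{primal} has a unique optimal solution $(x^*,z^*)$, and
\[
\|x^k-x^*\|+\|z^k-z^*\|\leq C\sqrt{\omega(k)}\quad\forall k\geq1.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Combine \eqref{o2} and \eqref{summed} for $\lambda=k$.

(b) Set $\lambda_j=4^j\sqrt k$, and let $J\geq1$ be the first index with $\lambda_J\geq k$, so that $\lambda_J<4k$. Abbreviate $w_j^t=w_{\lambda_j}^t$. Since $k=\lambda_0^2$, relation \eqref{o3} gives $\|Rw^k\|_V\leq C\sqrt{\omega(\lambda_0)/\lambda_0}$. By \eqref{product} and \eqref{o1} we obtain $\|x^k-x_0^k\|^2\leq C\omega(\lambda_0)$. By \eqref{o2} we have $\|x_J^k-x^*\|^2\leq C\omega(\lambda_J)\leq C\omega(\lambda_0)$. Hence
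\begin{equation}\label{chain}
\|x^k-x^*\|\leq C\sqrt{\omega(\lambda_0)}+\sum_{j=0}^{J-1}\|x_j^k-x_{j+1}^k\|.
\end{equation}
Using \eqref{product} and \eqref{o1} once more, we get
\[
\|x_j^k-x_{j+1}^k\|^2\leq C\sqrt{\lambda_j\omega(\lambda_j)}\sqrt{\omega(\lambda_j)/\lambda_j}=C\omega(\lambda_j).
\]
On $[\lambda_j,\lambda_{j+1}]$ we have $\omega\geq\omega(\lambda_j)/4$, so
\[
\sqrt{\omega(\lambda_j)}\,\log2\leq\int_{\lambda_j}^{\lambda_{j+1}}\sqrt{\omega(\lambda)}\,\frac{d\lambda}{\lambda}.
\]
These intervals lie in $[\sqrt k,k]$ for $j\leq J-2$ and, because $k\geq16$, for $j=0$. The term with $j=J-1$ is at most the one with $j=0$. Therefore $\sum_{j<J}\sqrt{\omega(\lambda_j)}\leq\frac{2}{\log2}I_\omega(k)$, and (b) follows.

(c) Feasible pairs satisfy $\sqrt\beta\|z-z'\|\leq\|A\|\|x-x'\|$. Thus all minimizing sequences converge to one pair $(x^*,z^*)$, which is optimal by lower semicontinuity.

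For $t\geq1$ let $r_t=\|w^t-w^{t-1}\|_V$ and $\rho_t=\sqrt{t\omega(t)}$. The first sequence is nonincreasing and the second is nondecreasing. We claim that
\begin{equation}\label{fast}
kr_k\leq C\rho_k\quad\forall k\geq1.
\end{equation}
Let $e_t=\|(x^{t+1}-x^t,z^{t+1}-z^t)\|$. By (ii) and \eqref{averaged}, $e_t^2\leq C(r_{t+1}^2-r_{t+2}^2)$, hence $\sum_{t\geq k}e_t^2\leq Cr_k^2$. Lemma \ref{metric}(b) provides $a^t\in\MM(w^t)$ with $\|a^t\|\leq Cr_t$. The subgradient inequality then gives
\[
L(w^{t+1})-L(w^t)=\tfrac1c\|p^{t+1}-p^t\|^2+L(x^{t+1},z^{t+1},p^t)-L(w^t)\geq\tfrac1c\|p^{t+1}-p^t\|^2-Cr_te_t.
\]
We sum over $k\leq t<2k$ and use $r_{t+1}^2\leq C(e_t^2+\|p^{t+1}-p^t\|^2)$ and the Cauchy--Schwarz inequality. This yields
\begin{equation}\label{rec}
kr_{2k}^2\leq C\big(|L(w^{2k})-L(w^k)|+\sqrt k\,r_k^2\big).
\end{equation}
By \eqref{o3} with $\lambda=k$ we have $\sqrt k\,r_k\leq C\rho_k$. By \eqref{o1} with $\lambda=k$ and the triangle inequality we have $\|w^t-w^0\|\leq C\rho_k$ for $t\leq2k$. Choose $\hat w$ with $\gap(\hat w)+\frac1{2k}\|\hat w-w^0\|^2\leq2\omega(k)$. As $\Psi(\hat p)\leq v\leq F(\hat x,\hat z)$, relation \eqref{sandwich} shows that
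\[
|L(w^t)-v|\leq\gap(\hat w)+\|a^t\|\|\hat w-w^t\|\leq2\omega(k)+Cr_k\rho_k\qquad(k\leq t\leq2k).
\]
Thus \eqref{rec} implies $k^2r_{2k}^2\leq C(\rho_k^2+kr_k\rho_k)$. The numbers $\tau_k=kr_k/\rho_k$ therefore satisfy $\tau_{2k}^2\leq C(1+\tau_k)$ and $\tau_1\leq C$, so they are bounded along the powers of two. The monotonicity of $r_k$ and $\rho_k$ now gives \eqref{fast}.

From \eqref{fast}, \eqref{product}, \eqref{o1} and \eqref{o2} with $\lambda=k$ we conclude $\|x^k-x^*\|\leq C\sqrt{\omega(k)}$. The estimate for $z^k$ follows from $B(z^k-z^*)=\frac1c(p^{k-1}-p^k)-A(x^k-x^*)$.
\end{proof}

By Remark \ref{feasible}, under (ii) the method thus solves every feasible problem. Under (i), the sum in \eqref{chain} has about $\log k$ terms, and $I_\omega(k)$ need not tend to zero. We show next that a term can be large only if the corresponding orbits travel far, and that orbits belonging to distant scales travel in almost orthogonal directions. In finite dimensions there is room for only a bounded number of such directions.

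\begin{theorem}\label{finite}
In the setting of Problem \ref{prob} let $d=\dim\WW$ be finite. Then
\[
\|x^k-x^*\|\leq C\,d\,\sqrt{\omega(\sqrt k)}\quad\forall k\geq16.
\]
In particular, $x^k\to x^*$ as $k\to+\infty$.
\end{theorem}

\begin{proof}
Fix $k$, keep the notation of the proof of Theorem \ref{main}(b), and set $\delta=\omega(\sqrt k)$. By \eqref{o1},
\begin{equation}\label{scales}
\|w_i^t-w_j^t\|_V\leq C\sqrt{\delta\lambda_j},\qquad\|w_j^{t+1}-w_j^t\|_V\leq C\sqrt{\delta/\lambda_j}\qquad(0\leq i\leq j\leq J,\ t\geq0).
\end{equation}
For $0\leq j\leq J$ define
\[
\sigma_j=\max\Big\{\frac{\|w_j^{k+s}-w_j^k\|_V}{\sqrt{\delta\lambda_j}}:s\in\Z,\ 1\leq s\leq\lambda_j\Big\},
\]
and let $s_j$ attain the maximum. By \eqref{scales}, $\sigma_j\leq C_0$ for a constant $C_0$.

\emph{Step 1.} We show that
\begin{equation}\label{step1}
\|x_j^k-x_{j+1}^k\|\leq C\sqrt\delta\,(\sigma_j+\sigma_{j+1})^{1/4}\qquad(0\leq j<J).
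\end{equation}
Let $y^t=w_j^t-w_{j+1}^t$, let $\xi^t$ be its first component, and let $m=\lfloor\lambda_j\rfloor$. Summing \eqref{averaged} gives
\[
S_0:=\sum_{t=k}^{k+m-1}\|\xi^t\|^2\leq C\big(\|y^k\|_V^2-\|y^{k+m}\|_V^2\big)\leq C\|y^k\|_V\|y^k-y^{k+m}\|_V\leq C\delta\lambda_j(\sigma_j+\sigma_{j+1}).
\]
Applying \eqref{averaged} to consecutive points of each of the two orbits gives
\[
S_1:=\sum_{t\geq0}\|\xi^{t+1}-\xi^t\|^2\leq C\delta/\lambda_j.
\]
For $k\leq t<k+m$ we have
\[
\|\xi^k\|^2\leq\|\xi^t\|^2+\sum_{s=k}^{t-1}\|\xi^{s+1}-\xi^s\|\big(\|\xi^{s+1}\|+\|\xi^s\|\big)\leq\|\xi^t\|^2+2\sqrt{S_0S_1}.
\]
Averaging over $t$ yields $\|\xi^k\|^2\leq S_0/m+2\sqrt{S_0S_1}$. Since $m\geq\lambda_j/2$ and $\sigma_j+\sigma_{j+1}\leq2C_0$, this proves \eqref{step1}.

\emph{Step 2.} Let $\Delta_j^t=w_j^{t+s_j}-w_j^t$. By nonexpansiveness,
\begin{equation}\label{long}
\|\Delta_j^t\|_V\geq\sigma_j\sqrt{\delta\lambda_j}\qquad(0\leq t\leq k).
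\end{equation}
We show that
\begin{equation}\label{step2}
\frac1k\sum_{t=0}^{k-1}\big|\langle\Delta_i^t,\Delta_j^t\rangle_V\big|\leq C_1\delta\lambda_i\qquad(0\leq i<j\leq J)
\end{equation}
for a constant $C_1$. For $s\in\{0,s_j\}$ put
\[
\varphi_s(t)=\|w_i^t-w_j^{t+s}\|_V^2,\qquad\tilde\varphi_s(t)=\|w_i^{t+s_i}-w_j^{t+s}\|_V^2.
\]
The function $\varphi_s$ is nonincreasing and, by \eqref{scales}, bounded by $C\delta\lambda_j$. Again by \eqref{scales},
\[
|\tilde\varphi_s(t)-\varphi_s(t+s_i)|\leq C\sqrt{\delta\lambda_j}\;s_i\sqrt{\delta/\lambda_j}\leq C\delta\lambda_i.
\]
By polarization, $2\langle\Delta_i^t,\Delta_j^t\rangle_V=\big(\tilde\varphi_0(t)-\varphi_0(t)\big)-\big(\tilde\varphi_{s_j}(t)-\varphi_{s_j}(t)\big)$. Hence
\[
2\big|\langle\Delta_i^t,\Delta_j^t\rangle_V\big|\leq C\delta\lambda_i+\sum_{s\in\{0,s_j\}}\big(\varphi_s(t)-\varphi_s(t+s_i)\big).
\]
When summed over $0\leq t<k$, each of the two differences telescopes to at most $s_i\varphi_s(0)\leq C\delta\lambda_i\lambda_j$. Since $\lambda_j<4k$, we obtain \eqref{step2}.

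\emph{Step 3.} Let $\eta>0$ and let $q$ be the smallest integer with $2^q\geq1+2C_1\eta^{-2}$. Let $\mathcal J$ be a nonempty set of indices $j$ which satisfy $\sigma_j\geq\eta$ and are congruent to each other modulo $q$. For $t<k$ let $G^t$ be the Gram matrix, with respect to $\langle\cdot,\cdot\rangle_V$, of the unit vectors $\Delta_j^t/\|\Delta_j^t\|_V$, $j\in\mathcal J$. By \eqref{long} and \eqref{step2}, the mean of $|G_{ij}^t|$ over $t$ is at most $C_1\eta^{-2}2^{-|i-j|}$ for $i\neq j$. Thus there is $t$ with
\[
\sum_{i\neq j}|G^t_{ij}|^2\leq\sum_{i\neq j}|G^t_{ij}|\leq\frac{2C_1\eta^{-2}}{2^q-1}|\mathcal J|\leq|\mathcal J|.
\]
As $G^t$ has at most $d$ nonzero eigenvalues,
\[
|\mathcal J|^2=(\operatorname{tr}G^t)^2\leq d\sum_{i,j}|G_{ij}^t|^2\leq2d\,|\mathcal J|.
\]
Consequently, at most $2dq$ indices satisfy $\sigma_j\geq\eta$. For $\eta=C_02^{-n}$ with $n\geq1$, this number is at most $Cdn$. Therefore
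\[
\sum_{j=0}^J\sigma_j^{1/4}\leq\sum_{n\geq1}Cdn\,\big(C_02^{1-n}\big)^{1/4}\leq Cd.
\]
The assertion follows from \eqref{chain} and \eqref{step1}.
\end{proof}

\section{Worst-case examples}\label{sec3}

In this section we show that Theorem \ref{main}(b) cannot be improved. We call $\Omega:(0,+\infty)\to(0,+\infty)$ a \emph{modulus} if $\Omega(\lambda)$ is nonincreasing and $\lambda\Omega(\lambda)$ is nondecreasing, and we define $I_\Omega$ like $I_\omega$. All examples have the data
\begin{equation}\label{data}
\begin{gathered}
f=\tfrac12\|\cdot\|^2,\quad h_1=0,\quad h_2=0,\quad b=0,\quad\|A\|=1,\quad\|B\|^2\leq8,\\
c=1,\quad M_1=0,\quad M_2=9\Id-B^*B,\quad w^0=0.
\end{gathered}
\end{equation}
The parameter conditions of Theorem \ref{known} hold, including (i) with $\alpha=1$. The operator $M_2$ is of the type proposed in \cite[Remark 7]{bbcw}, for which the $z$-update is a proximal step of $g$.

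\subsection{A single travelling wave}

Let $\ell^2$ be the space of square summable sequences indexed by $n\geq0$. We take $\HH=\R\times\ell^2$, $\GG=\ell^2$, $\KK=\HH\times\ell^2$ and
\[
(Dz)_n=z_n-z_{n+1},\qquad Ez=(\sqrt3z_0,Dz),\qquad Ax=(x,0),\qquad Bz=(Ez,Dz).
\]
Then $\|Bz\|^2=3z_0^2+2\|Dz\|^2\leq8\|z\|^2$. As $D$ is injective, the constraint holds only at $(0,0)$, so $x^*=0$. Writing $p^k=(y^k,q^k)$, Algorithm \ref{alg} becomes
\begin{equation}\label{scheme}
\begin{aligned}
x^{k+1}&=y^k,&z^{k+1}&=\prox_{g/9}\Big(z^k+\tfrac19\big(D^*q^k-B^*Bz^k\big)\Big),\\
y^{k+1}&=-Ez^{k+1},\quad&q^{k+1}&=q^k-Dz^{k+1}.
\end{aligned}
\end{equation}
For $g=0$ this is an upwind scheme for the wave equation on a half-line, and $x^{k+1}$ records the value of $z^k$ at the boundary. We choose $g$ so that it launches a wave in which all scales between $\sqrt k$ and $k$ reach the boundary at the same time.

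\begin{lemma}\label{block}
Let $\Omega$ be a modulus, $J\geq1$ and $N=16^J$. There is a function $g:\ell^2\to\R$, which is the maximum of finitely many continuous affine functions, with the following properties.
\begin{enumerate}
\item[(a)] $g(0)=0$, $g\geq-600\,\Omega(\sqrt N)$, and $g$ is Lipschitz continuous with constant $17N^{-1/4}\Omega(\sqrt N)^{1/2}$.
\item[(b)] For every $\lambda>0$ there is $p\in\KK$ with
\[
-\Psi(p)+\frac{\|p\|^2}{2\lambda}\leq618\min\Big\{\Omega(\sqrt N),\ \Omega(\lambda),\ \frac{N\Omega(N)}{\lambda}\Big\}.
\]
\item[(c)] The iterates \eqref{scheme} satisfy $\|x^{3N+1}\|\geq\frac1{10}I_\Omega(3N+1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the recursion for $g=0$.} In this case $(z,q)$ is mapped to $(z^+,q^+)$, where $q^+=q-Dz^+$ and
\[
z_n^+=z_n+\tfrac19(\phi_n-\phi_{n-1}),\qquad\phi_n=q_n-2(z_n-z_{n+1})\quad(n\geq0),\qquad\phi_{-1}=3z_0.
\]
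For finitely supported sequences $\theta$ on $\Z$ define
\[
(P\theta)_n=\tfrac13(2\theta_n+\theta_{n+1}),\qquad(Q\theta)_n=\tfrac13(2\theta_n+\theta_{n-1}),\qquad(\Pi\theta)_n=3(\theta_n+\theta_{n+1}).
\]
We apply $D$ to such sequences by the same formula as before, and regard them as elements of $\ell^2$ by restriction to $n\geq0$. Suppose that
\[
z_n=\theta_n-\chi_n,\qquad q_n=2\theta_n+\theta_{n+1}+\chi_n+2\chi_{n+1}\qquad(n\geq0),
\]
where $\chi_n=0$ for $n\leq0$. Then $\phi_n=3\theta_{n+1}+3\chi_n$ for all $n\geq-1$, so $z^+=P\theta-Q\chi$. Since $q_n=3(P\theta)_n+3(Q\chi)_{n+1}$, we also get
\[
q_n^+=2(P\theta)_n+(P\theta)_{n+1}+(Q\chi)_n+2(Q\chi)_{n+1}.
\]
Thus $(z^+,q^+)$ has the same form, with $(P\theta,Q\chi)$ in place of $(\theta,\chi)$. If $\psi$ vanishes for $n\leq0$, then the recursion started at $(0,\Pi\psi)$ therefore produces a sequence $(\bar z^k,\bar q^k)_{k\geq0}$ with
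\begin{equation}\label{wave}
\bar z^k=P^k\psi-Q^k\psi.
\end{equation}

\emph{Step 2: the function $g$.} For $0\leq j\leq J$ set
\[
\lambda_j=4^j\sqrt N,\qquad\rho_j=\sqrt{\lambda_j\Omega(\lambda_j)},\qquad s_j=\frac{\rho_j-\rho_{j-1}}{\sqrt{\lambda_j}},\qquad\theta^j_n=\max\Big\{0,1-\frac{|n-N|}{\lambda_j}\Big\},
\]
where $\rho_{-1}=0$. Then $\lambda_J=N$ and $0\leq s_j\leq\sqrt{\Omega(\lambda_j)}$. The sequence $\theta^j$ vanishes for $n\leq0$, and
\[
\|\theta^j\|^2\leq\|\theta^j\|_1=\lambda_j,\qquad\|D\theta^j\|_\infty=1/\lambda_j,\qquad\|D\theta^j\|_1=2,\qquad\|D\theta^j\|^2=2/\lambda_j.
\]
For $0\leq m\leq J+1$ let $\psi^m=\sum_{j<m}s_j\theta^j$, and let $\psi=\psi^{J+1}$. Put $\varepsilon_m=600\,\Omega(\lambda_m)$ for $m\leq J$ and $\varepsilon_{J+1}=0$, and define
\[
g(z)=\max_{0\leq m\leq J+1}\big\{-\langle\Pi\psi^m,Dz\rangle-\varepsilon_m\big\}.
\]
We have $g(0)=0$, $g\geq-\varepsilon_0$ and
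\[
\|D^*\Pi\psi^m\|\leq6\sum_js_j\sqrt{2/\lambda_j}\leq12\sqrt2\sqrt{\Omega(\lambda_0)/\lambda_0},
\]
which proves (a). For $p=(0,-\Pi\psi^m)$ we have
\[
\Psi(p)=\inf_z\big\{g(z)+\langle\Pi\psi^m,Dz\rangle\big\}\geq-\varepsilon_m,\qquad\|p\|\leq6\sum_{j<m}s_j\sqrt{\lambda_j}=6\rho_{m-1}.
\]
Hence $-\Psi(p)+\|p\|^2/(2\lambda)\leq\varepsilon_m+18\rho_{m-1}^2/\lambda$. Statement (b) follows by taking $m=0$ if $\lambda<\lambda_0$, $m=J+1$ if $\lambda\geq\lambda_J$, and otherwise the index $m$ with $\lambda_{m-1}\leq\lambda<\lambda_m$.

\emph{Step 3: the last affine piece of $g$ is active along the wave.} We show that
\begin{equation}\label{active}
\big|\langle\Pi(\psi-\psi^m),D\bar z^k\rangle\big|\leq\varepsilon_m\qquad(0\leq m\leq J,\ k\geq0).
\end{equation}
Consider the bilinear form
\[
\Lambda(\theta,\chi)=\sum_{n\in\Z}(\Pi\theta)_n(D\chi)_n=3\sum_{n\in\Z}(\theta_{n+1}\chi_n-\theta_n\chi_{n+1}).
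\]
It is antisymmetric. It is unchanged when both arguments are shifted by the same amount, and changes sign when both are reflected about $N$. Moreover, $|\Lambda(\theta,\chi)|$ is bounded by $6\|\theta\|_1\|D\chi\|_\infty$ and by $6\|\theta\|_\infty\|D\chi\|_1$.

Let $U$ be the unit shift, let $i\leq l$, and put $\Lambda_{il}(\nu)=\Lambda(U^\nu\theta^l,\theta^i)$ for $\nu\in\Z$. Antisymmetry and the first bound give $|\Lambda_{il}(\nu)|\leq6\lambda_i/\lambda_l$. Reflection gives $\Lambda_{il}(0)=0$, and the second bound gives $|\Lambda_{il}(\nu+1)-\Lambda_{il}(\nu)|\leq12/\lambda_l$. Taking the supports into account, we conclude that
\[
|\Lambda_{il}(\nu)|\leq12\,\frac{\min\{\lambda_i,|\nu|\}}{\lambda_l},\qquad\Lambda_{il}(\nu)=0\quad\text{if }|\nu|>2\lambda_l.
\]
Now expand $\Lambda(\psi-\psi^m,U^\nu\psi)$ in terms of the sequences $\theta^j$. Every term has the form $\pm s_is_l\Lambda_{il}(\pm\nu)$ with $i\leq l$ and $l\geq m$, and each pair $(i,l)$ occurs at most twice. For $\nu=0$ all terms vanish. For $\nu\neq0$ we use $s_is_l\leq\rho_l^2/\sqrt{\lambda_i\lambda_l}$ and $\rho_l^2/\lambda_l\leq\Omega(\lambda_m)$. Summing geometric series with ratio $\frac12$, we obtain
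\begin{align*}
|\Lambda(\psi-\psi^m,U^\nu\psi)|&\leq24\,\Omega(\lambda_m)\sum_{l:\,\lambda_l\geq|\nu|/2}\frac1{\sqrt{\lambda_l}}\ \sum_i\min\Big\{\sqrt{\lambda_i},\frac{|\nu|}{\sqrt{\lambda_i}}\Big\}\\
&\leq24\,\Omega(\lambda_m)\cdot2\sqrt{2/|\nu|}\cdot4\sqrt{|\nu|}\leq300\,\Omega(\lambda_m).
\end{align*}
The sequence $\Pi(\psi-\psi^m)$ vanishes for $n<0$, so the inner product in \eqref{active} equals $\Lambda(\psi-\psi^m,P^k\psi-Q^k\psi)$. Since $P^k\psi$ and $Q^k\psi$ are convex combinations of shifts of $\psi$, this proves \eqref{active}.

By \eqref{active}, the maximum defining $g(\bar z^k)$ is attained at $m=J+1$. Hence $-D^*\Pi\psi\in\partial g(\bar z^k)$ for all $k$, and therefore
\[
\prox_{g/9}\Big(\bar z^k+\tfrac19\big(D^*(\bar q^k-\Pi\psi)-B^*B\bar z^k\big)\Big)=\prox_{g/9}\big(\bar z^{k+1}-\tfrac19D^*\Pi\psi\big)=\bar z^{k+1}.
\]
By induction, the iterates \eqref{scheme} satisfy $(z^k,q^k)=(\bar z^k,\bar q^k-\Pi\psi)$ for all $k\geq0$.

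\emph{Step 4: the value at the boundary.} Let $Y$ be a binomial random variable with parameters $3N$ and $\frac13$. By \eqref{wave}, $z_0^{3N}=(P^{3N}\psi)_0=\mathbb E\,\psi_Y$. Since $Y$ has mean $N$ and variance $\frac23N$,
\[
\mathbb E\,\theta_Y^j\geq1-\frac{\mathbb E|Y-N|}{\lambda_j}\geq1-\sqrt{2/3}>\frac16.
\]
Moreover,
\[
\sum_{j=0}^Js_j\geq\frac12\sum_{j=0}^J\sqrt{\Omega(\lambda_j)}\geq\frac1{2\log4}\int_{\sqrt N}^{4N}\sqrt{\Omega(\lambda)}\,\frac{d\lambda}\lambda\geq\frac{I_\Omega(3N+1)}{2\log4}.
\]
As $\|x^{3N+1}\|=\|Ez^{3N}\|\geq\sqrt3\,z_0^{3N}$ and $\sqrt3/(12\log4)>\frac1{10}$, statement (c) follows.
\end{proof}

\subsection{Infinitely many waves}

We now combine these examples into a single problem.

\begin{theorem}\label{lower}
Let $\Omega$ be a modulus with $\Omega(\lambda)\to0$ and $\lambda\Omega(\lambda)\to+\infty$ as $\lambda\to+\infty$. There is an instance of Problem \ref{prob} in separable Hilbert spaces, with the data \eqref{data}, an injective operator $B$, a Lipschitz continuous function $g$ and the unique optimal solution $(x^*,z^*)=(0,0)$, such that $\omega\leq\Omega$ and
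\[
\|x^k-x^*\|\geq\frac1{600}\,I_\Omega(k)\quad\text{for infinitely many }k.
\]
\end{theorem}

\begin{proof}
Let $\tilde\Omega=\Omega/3090$. Choose powers $16\leq N_1<N_2<\dots$ of $16$ such that
\[
\sqrt{N_{i+1}}>N_i,\qquad\tilde\Omega(\sqrt{N_{i+1}})\leq\tfrac12\tilde\Omega(\sqrt{N_i}),\qquad N_{i+1}\tilde\Omega(N_{i+1})\geq2N_i\tilde\Omega(N_i).
\]
Let $g_i$ be the function given by Lemma \ref{block} for $\tilde\Omega$ and $N_i$. We take the Hilbert direct sums of countably many copies of the spaces and operators of the previous subsection, and set $g((z_i)_i)=\sum_ig_i(z_i)$. The functions $g_i$ vanish at $0$ and their Lipschitz constants are square summable. Hence the series converges absolutely, and $g$ is convex and Lipschitz continuous. The only feasible point is $(0,0)$, and $v=0$.

Given $\lambda>0$, choose $p_i$ in the $i$-th block according to Lemma \ref{block}(b). The dual function $\Psi_i$ of this block is nonpositive by weak duality, and
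\[
\sum_i\Big(-\Psi_i(p_i)+\frac{\|p_i\|^2}{2\lambda}\Big)\leq618\sum_i\min\Big\{\tilde\Omega(\sqrt{N_i}),\ \tilde\Omega(\lambda),\ \frac{N_i\tilde\Omega(N_i)}\lambda\Big\}.
\]
In the last sum, the indices with $\sqrt{N_i}>\lambda$ contribute at most $2\tilde\Omega(\lambda)$, and so do the indices with $N_i<\lambda$. At most one index remains. The right-hand side is thus at most $618\cdot5\,\tilde\Omega(\lambda)=\Omega(\lambda)$. In particular, $p=(p_i)_i$ is square summable. Since $\Psi(p)\geq\sum_i\Psi_i(p_i)$, the point $(0,0,p)$ shows that $\omega(\lambda)\leq\Omega(\lambda)$. Hence there is no duality gap.

The subproblems of Algorithm \ref{alg} decouple over the blocks. By Lemma \ref{block}(c), for $k=3N_i+1$ we have $\|x^k\|\geq I_\Omega(k)/(10\sqrt{3090})\geq I_\Omega(k)/600$.
\end{proof}

\begin{corollary}\label{cor}
In the setting of Problem \ref{prob} the following statements are true.
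\begin{enumerate}
\item[(a)] If $\omega(\lambda)=o(1/\log^2\lambda)$ as $\lambda\to+\infty$, then $x^k\to x^*$. There is an instance with $\omega(\lambda)=O(1/\log^2\lambda)$ for which $(x^k)_{k\geq0}$ does not converge strongly.
\item[(b)] We always have $\|x^k-x^*\|=o(\log k)$. For every positive sequence $\eta_k\to0$ there is an instance with $\|x^k-x^*\|\geq\eta_k\log k$ for infinitely many $k$. In particular, $(x^k)_{k\geq0}$ can be unbounded.
\end{enumerate}
\end{corollary}

\begin{proof}
Both positive statements follow from Theorem \ref{main}(b) and $I_\omega(k)\leq\omega(\sqrt k)^{1/2}\log\sqrt k$.

For the example in (a), apply Theorem \ref{lower} to $\Omega(\lambda)=1/\log^2(e^2+\lambda)$. Then $I_\Omega(k)\to\log2$, so $x^k\not\to x^*$. By Theorem \ref{main}(a), no other strong limit is possible.

For the example in (b), apply Theorem \ref{lower} to
\[
\Omega(\lambda)=\max\Big\{(1+\lambda)^{-1/2},\ \sup_{k\geq1}\,(1200\eta_k)^2\min\{1,k/\lambda\}\Big\},
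\]
and use $I_\Omega(k)\geq\frac12\sqrt{\Omega(k)}\log k\geq600\,\eta_k\log k$.
\end{proof}

\begin{remark}
The condition in Corollary \ref{cor}(a) can be read as a very weak constraint qualification. In the setting of Problem \ref{prob}, suppose that \eqref{primal} has an optimal solution, and let $\vartheta(y)=\inf\{F(x,z):b-Ax-Bz=y\}$. By Fenchel duality,
\[
\sup_p\Big\{\Psi(p)-\frac{\|p-p^0\|^2}{2\lambda}\Big\}=\inf_y\Big\{\vartheta(y)+\langle p^0,y\rangle+\frac\lambda2\|y\|^2\Big\}.
\]
Since $\vartheta$ has a continuous affine minorant, there is $r>0$ such that for all $\lambda\geq1$ the infimum can be restricted to $\|y\|\leq r/\sqrt\lambda$. Therefore
\[
\omega(\lambda)\leq\sup\big\{v-\vartheta(y):\|y\|\leq r/\sqrt\lambda\big\}+O(\lambda^{-1/2}).
\]
A Lagrange multiplier exists if and only if $\vartheta(y)\geq v-O(\|y\|)$ as $y\to0$. For the strong convergence of $(x^k)_{k\geq0}$ it suffices that $\vartheta(y)\geq v-o(1/\log^2\|y\|)$.
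\end{remark}

\begin{remark}
Let $0<a<1$. On the problems with $\omega(\lambda)=O(\lambda^{-a})$, Theorems \ref{main} and \ref{lower} give the exact worst-case order $k^{-a/4}$ under (i), compared with $O(k^{-a/2})$ under (ii) and for AMA. If a saddle point exists, Theorem \ref{main}(b) gives $O(k^{-1/4})$, the order obtained in \cite{dy} for relaxed Peaceman--Rachford splitting. Lemma \ref{block} with $\Omega(\lambda)=1/\lambda$ shows that for Proximal AMA this order is optimal as a uniform bound.
\end{remark}

\section{Conclusions and further research}\label{sec4}

The conditions (i) and (ii) play the same role in the convergence theorem for Proximal AMA, but they lead to different behaviour once saddle points are absent. Under (ii) the method solves every feasible problem, with an error bound of the same order as that of AMA. Under (i) this order survives in the quadratic mean, while the last iterate accumulates the errors of all scales between $\sqrt k$ and $k$. The accumulation is limited by the dimension. In finite dimensional spaces the absence of a duality gap is therefore enough for the convergence of $(x^k)_{k\geq0}$, whereas in Hilbert spaces the threshold is $\omega(\lambda)=o(1/\log^2\lambda)$.

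The following questions remain open.

(1) Our proofs use that the iteration mapping does not depend on $k$. Do Theorems \ref{main} and \ref{finite} hold for the decreasing stepsizes and variable metrics admitted in \cite{bbcw}?

(2) We do not claim that the bound in Theorem \ref{finite} is sharp. What is the exact worst-case order in a fixed dimension?

(3) Does the convergence in Theorem \ref{finite} persist when only $\KK$ is finite dimensional, that is, for finitely many constraints?

\end{document}
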